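# Sharp Limits on Signal Transduction Through Hidden Transitions in the Linear Noise Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear noise model of Hessler, Eckford and Thomas, a three-state receptor loses high-frequency information when its input-sensitive transition is hidden. We determine how much of this loss a receptor with any number of states can avoid in that model. Suppose the observable transitions start at least $d$ steps downstream of the sensitive ones. If all exit rates are at most $k$, the gain-to-noise ratio at frequency $\omega$ is at most $(1+\omega^2/k^2)^{-d}$ times that of an observer who counts every transition, and this is best possible. Under detailed balance, with relaxation rates at most $\Lambda$, the best ratio to the fully observed system is exactly the square of a complex Chebyshev constant. The cutoff frequency then has order $\Lambda/d^2$ rather than $k/\sqrt d$. Finally, take a single sensitive transition and a frequency between suitable constant multiples of $k/d^2$ and $k/\sqrt d$. The least entropy production per sensitive transition event that achieves a fixed efficiency in $(0,1)$ has order $(\omega d^2/k)^{1/3}$.

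## I. Introduction

A receptor protein often senses its input in one part of its state graph and reports it in another. A ligand may bind to a closed ion channel, for instance, which opens only after further changes of conformation. Markov models of the acetylcholine receptor and of calmodulin both contain sensitive transitions that leave the output unchanged [2].

Hessler, Eckford and Thomas [1] used a linear noise approximation to compute the spectral efficiency (SE) of a large population of such receptors. For a three-state chain whose sensitive transition is hidden, they found that the SE is reduced at low frequency and vanishes at high frequency. They related this to stochastic shielding [3], [4]. Their example does not show whether the loss is unavoidable. Separation of time scales can make a hidden edge dominate the output noise [5], and a larger graph could also exploit parallel paths, cancellation or resonance.

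In a Gaussian channel the SE is governed by the gain-to-noise ratio [6]. The closest general bound on this ratio is Dechant's finite-frequency fluctuation-response inequality [7], which says that a *response efficiency* $\eta(\omega)$ is at most 1. Related kinetic and thermodynamic bounds, and exact decompositions of the noise over edges, appear in [8], [9]. To our knowledge, none of these bounds uses the distance between the sensitive and observable transitions. The energy cost of sensing a constant concentration is studied in [10], [11].

This paper gives three sharp limits in terms of that distance $d$, which we call the depth.

1. If exit rates are at most $k$, then $\eta\le1$ improves to $\eta\le(1+\omega^2/k^2)^{-d}$. One family of rings approaches this bound at every frequency.
2. Under detailed balance and a bound on relaxation rates, we find the exact best performance relative to the fully observed system. At each frequency it is approached by linear chains with $d+2$ states. For $d=1$ these have the graph used in [1].
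3. With one sensitive transition and exit rates at most $k$, a fixed efficiency at a frequency $k/d^2\ll\omega\ll k/\sqrt d$ costs entropy of order $(\omega d^2/k)^{1/3}$ per use of that transition. We prove the lower bound for all such receptors and match it with two coupled rings.

Several ingredients are classical. The first result is a spectral relative of the extremal property of the Erlang distribution [12]. The second uses the polynomial method of [13], [14] and the duality between extremal polynomials and prediction measures [15]. The third uses Caccioppoli-type cutoffs and the usual quadratic lower bound on entropy production. Its rings are Brownian clocks in the sense of [16].

## II. System Model

### A. Physical model

A receptor is a finite irreducible Markov chain. The edge $x\to y$ has rate $\alpha_{xy}+\beta_{xy}X(t)$, where $\alpha_{xy}>0$, $\beta_{xy}$ is real and $X$ is the input. Let $\bar Y$ be the stationary distribution at $X=0$, and let $J_{xy}=\bar Y_x\alpha_{xy}$ be the mean flux. The *exit rate* of $x$ is $\sum_y\alpha_{xy}$. The generator is
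$$(Qf)_x=\sum_y\alpha_{xy}(f_y-f_x).$$

Put $\zeta_{xy}=\mathbf e_y-\mathbf e_x$. As in [1], the scaled population fluctuations obey
$$
dY=Q^{\mathsf T}Y\,dt+\mathbf bX\,dt+\sum_{x\to y}\sqrt{J_{xy}}\,\zeta_{xy}\,dW_{xy},
\qquad
\mathbf b=\sum_{x\to y}\bar Y_x\beta_{xy}\zeta_{xy}. \tag{1}
$$
The $W_{xy}$ are independent Wiener processes. The input is independent Gaussian white noise with spectral density $P$, into which we absorb the population sizes.

The output is $Z=C^{\mathsf T}Y$, for any real matrix $C$. An edge is *sensitive* if $\beta_{xy}\ne0$. It is *observable* if rows $x$ and $y$ of $C$ differ, and *hidden* otherwise. We assume there is at least one sensitive and one observable edge.

### B. Spectral efficiency

All spectra are even, so we take $\omega>0$. For a complex function $f$ on the states, write
$$\mathcal D(f)=\sum_{x\to y}J_{xy}|f_y-f_x|^2 .$$
Given a complex vector $v$, put
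$$c=Cv,\qquad g=(i\omega-Q)^{-1}c .$$
By (1), the readout $v^{\mathsf T}Z$ has gain $\mathbf b^{\mathsf T}g$ and noise spectrum $\mathcal D(g)$. The SE of [1] is therefore
$$
\mathrm{SE}(\omega)=\tfrac12\log\bigl(1+PG(\omega)\bigr),
\qquad
G(\omega)=\max_v\frac{|\mathbf b^{\mathsf T}g|^2}{\mathcal D(g)}, \tag{2}
$$
where the maximum is over $v$ with $c$ nonconstant. The information rate is $\pi^{-1}\int_0^\infty \mathrm{SE}(\omega)\,d\omega$.

When $C$ is the identity, $G$ takes the constant value $G^{\rm FULL}=\max_f|\mathbf b^{\mathsf T}f|^2/\mathcal D(f)$. The Cauchy–Schwarz inequality gives
$$
G(\omega)\le G^{\rm FULL}\le F:=\sum_{x\to y}\bar Y_x\beta_{xy}^2/\alpha_{xy}.
$$
Here $F$ is the gain-to-noise ratio of an observer who counts each transition separately. The two benchmarks are the state-based and reaction-based ones of [17]. The response efficiency of [7] is
$$\eta(\omega)=G(\omega)/F .$$

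### C. Depth

Let $m(x)$ be the length of a shortest directed path to $x$ from the source state of a sensitive edge. The *depth* is the least value of $m$ at the source of an observable edge. For example, the chain $1\rightleftharpoons2\rightleftharpoons3$ has depth 1 if $1\to2$ is sensitive and state 3 is observed.

From now on the depth is at least $d\ge1$. Define
$$u_{xy}=g_y-g_x,\qquad h=g-c/(i\omega).$$
Then $i\omega h=Qg$, and $c$ is constant across hidden edges. Hence
$$
i\omega h_x=\sum_y\alpha_{xy}u_{xy}\ \text{ for all }x,
\qquad
u_{xy}=h_y-h_x\ \text{ on hidden edges}. \tag{3}
$$

## III. Results

### A. Arbitrary receptors

**Theorem 1.** *If the depth is at least $d$ and all exit rates are at most $k$, then*
$$\eta(\omega)\le(1+\omega^2/k^2)^{-d}. \tag{4}$$
*There is a sequence of such receptors, with $2d+2$ states and an open/closed output, for which $\eta$ converges to this bound at every $\omega>0$.*

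*Proof.* Let $E_r=\sum_{m(x)\le r}\sum_yJ_{xy}|u_{xy}|^2$, and write $^*$ for complex conjugation. If $m(x)<d$, every edge leaving $x$ is hidden, so
$$|u_{xy}|^2=|h_y|^2-|h_x|^2-2\operatorname{Re}(h_x^*u_{xy}).$$
By (3), the last term sums to zero against $\alpha_{xy}$. Thus for $r<d$,
$$E_r=\sum_{m(x)\le r}\sum_yJ_{xy}\bigl(|h_y|^2-|h_x|^2\bigr).$$

Collect the coefficient of each $|h_y|^2$, using the fact that the total fluxes into and out of $y$ are equal. The coefficient is at most 0 if $m(y)\le r$, at most $k\bar Y_y$ if $m(y)=r+1$, and zero otherwise. Also, (3) and Cauchy–Schwarz give $\omega^2|h_y|^2\le k\sum_z\alpha_{yz}|u_{yz}|^2$. Therefore
$$E_r\le\frac{k^2}{\omega^2}(E_{r+1}-E_r).$$
Iterating gives $\mathcal D(g)\ge E_d\ge(1+\omega^2/k^2)^dE_0$. Since $|\mathbf b^{\mathsf T}g|^2\le FE_0$, this proves (4).

For sharpness, take the one-way ring
$$0\to1\to\dots\to d\to0'\to1'\to\dots\to d'\to0,$$
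and let $C$ be the indicator of the primed states. States $0$ and $0'$ have exit rate $\varepsilon$, and the others have exit rate $k$. The only sensitive edges are $0\to1$ and $0'\to1'$, with $\beta_{01}=-\beta_{0'1'}$. The depth is $d$, and all fluxes are equal.

By symmetry $g_{x'}=1/(i\omega)-g_x$. So $\eta$ equals $|u_{01}|^2$ divided by the sum of $|u|^2$ over edges leaving unprimed states. Put $z=k/(k+i\omega)$. As $\varepsilon\to0$, we have $g_0\to0$ and $i\omega g_x\to z^{d+1-x}$ for $1\le x\le d$. Since $|1-z|^2=1-|z|^2$,
$$
\eta\to\frac{|z|^{2d}}{|z|^{2d}+(1-|z|^2)\sum_{r<d}|z|^{2r}}=|z|^{2d}.\qquad\blacksquare
$$

Rescaling $\beta$ holds $F$ fixed in this example. By dominated convergence, the supremum of the information rate over the receptors of Theorem 1 with a given value of $PF$ is exactly
$$
\frac1{2\pi}\int_0^\infty\log\Bigl(1+\frac{PF}{(1+\omega^2/k^2)^d}\Bigr)\,d\omega .
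$$
For $d=1$ this equals $\frac k2(\sqrt{1+PF}-1)$.

### B. Receptors in detailed balance

Detailed balance means that $J_{xy}=J_{yx}$ for all $x,y$. The eigenvalues of $-Q$, the relaxation rates, are then real. Define
$$
\tau_d(\omega)=\min\Bigl\{\max_{0\le\lambda\le\Lambda}|p(\lambda)|:\ p\in\mathbb C[\lambda],\ \deg p\le d,\ p(-i\omega)=1\Bigr\}.
$$
We call the polynomials in this definition *admissible*.

For $d=1$ the maximum occurs at an endpoint, and linear interpolation gives
$$\tau_1(\omega)=\frac{\Lambda}{\omega+\sqrt{\omega^2+\Lambda^2}} .$$
For general $d$,
$$
e^{-4d\sqrt{\omega/\Lambda}}\le\tau_d(\omega)^2\le\prod_{r=1}^d\Bigl(1+\frac{\omega^2}{\lambda_r^2}\Bigr)^{-1},
\qquad
\lambda_r=\Lambda\sin^2\frac{(2r-1)\pi}{4d}. \tag{5}
$$
The upper bound comes from the Chebyshev polynomial $T_d(1-2\lambda/\Lambda)$, whose zeros are the $\lambda_r$. The lower bound comes from Bernstein's inequality: a polynomial of degree at most $d$ satisfies $|p(z)|\le e^{da}\max_{[-1,1]}|p|$, where $a\ge 0$ and $2\cosh a=|z-1|+|z+1|$. At $z=1+2i\omega/\Lambda$ we have $a\le2\sqrt{\omega/\Lambda}$.

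**Theorem 2.** *Suppose the receptor satisfies detailed balance, has depth at least $d$, and has relaxation rates at most $\Lambda$. Then*
$$G(\omega)\le\tau_d(\omega)^2\,G^{\rm FULL}. \tag{6}$$
*For each $\omega>0$ the constant is best possible. It is approached by linear chains with $d+2$ states in which the first edge is sensitive and the last state is observed.*

*Proof.* The operator $L=-Q$ is self-adjoint for the inner product weighted by $\bar Y$, and $\mathcal D(f)=2\langle f,Lf\rangle$.

Sensitive edges are hidden, so $\mathbf b^{\mathsf T}c=0$. By induction on $r\ge1$, the function $L^rc$ vanishes where $m\le d-r$. The vector $\mathbf b$ is supported where $m\le1$. Hence $\mathbf b^{\mathsf T}L^rc=0$ for $0\le r<d$.

Write an admissible polynomial as $p(\lambda)=1-(\lambda+i\omega)q(\lambda)$ with $\deg q<d$. Then $g-p(L)g=q(L)c$, and so
$$
|\mathbf b^{\mathsf T}g|^2=|\mathbf b^{\mathsf T}p(L)g|^2
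\le G^{\rm FULL}\,\mathcal D(p(L)g)
\le G^{\rm FULL}\max_{[0,\Lambda]}|p|^2\;\mathcal D(g).
$$
This proves (6).

*An extremal measure.* By the minimax theorem there is a probability measure $\mu$ on $[0,\Lambda]$ with
$$\min_{p\text{ admissible}}\int|p|^2d\mu=\tau_d^2. \tag{7}$$
If $p_0$ attains $\tau_d$, then $\mu$ is carried by the points where $|p_0|=\tau_d$. Since $\tau_d\le\tau_1<1$, the polynomial $p_0$ is not constant. So $\tau_d^2-|p_0|^2$ is a nonzero real polynomial of degree at most $2d$ that is nonnegative on $[0,\Lambda]$. Its interior zeros are multiple, so it has at most $d+1$ distinct zeros in that interval.

If $\mu$ had at most $d$ atoms, the minimum in (7) would be zero. Thus $\mu$ has exactly $d+1$ atoms. If one is at 0, move it slightly to the right. The minimum in (7) changes arbitrarily little, because it equals $\bigl(\sum_r|l_r(-i\omega)|^2/\mu_r\bigr)^{-1}$, where $\mu_r$ are the masses and $l_r$ are the Lagrange polynomials of the atoms.

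*The chain.* Every probability measure with $d+1$ atoms is the spectral measure, at the last basis vector, of a real symmetric tridiagonal matrix with negative off-diagonal entries. Let $H$, indexed by $0,\dots,d$, be this matrix for the measure proportional to $(\lambda^2+\omega^2)\mu$. It is positive definite.

Define rates on the path $0,1,\dots,d+1$ recursively by
$$
\alpha_{01}=\varepsilon,\qquad
\alpha_{r,r+1}+\alpha_{r+1,r}=H_{rr},\qquad
\alpha_{r+1,r}\,\alpha_{r+1,r+2}=H_{r,r+1}^2 .
$$
The numbers $\alpha_{r+1,r}$ are the pivots in Gaussian elimination of $H-\varepsilon\mathbf e_0\mathbf e_0^{\mathsf T}$. So all rates are positive for small $\varepsilon$. Any chain on a path satisfies detailed balance.

Put $(\partial f)_r=\sqrt{J_{r,r+1}}\,(f_{r+1}-f_r)$. Substitution gives $\partial L=H\partial$ and $\mathcal D(f)=2\|\partial f\|^2$. In particular, the nonzero relaxation rates are the atoms of $\mu$.

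Make $0\to1$ sensitive and observe state $d+1$, so that the depth is $d$. The vector $w=\partial g$ is proportional to $(H+i\omega)^{-1}\mathbf e_d$, so its normalized spectral measure is $\mu$. Since $\mathbf b^{\mathsf T}f$ is proportional to $(\partial f)_0$, we have $G/G^{\rm FULL}=|w_0|^2/\|w\|^2$.

As $p$ ranges over admissible polynomials, $w-p(H)w$ ranges over
$$\{q(H)\mathbf e_d:\deg q<d\}=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_d).$$
Therefore
$$
\frac G{G^{\rm FULL}}=\min_p\frac{\|p(H)w\|^2}{\|w\|^2}=\min_p\int|p|^2d\mu ,
$$
which is arbitrarily close to $\tau_d^2$. $\blacksquare$

For $d=1$, the proof of (6) uses only that the sensitive edges are hidden. It thus covers both hidden-edge cases of [1]. At a given frequency and bound on relaxation rates, no equilibrium receptor with only hidden sensitive edges improves on the supremum of $G/G^{\rm FULL}$ over three-state chains.

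### C. The cost of exceeding the equilibrium cutoff

If exit rates are at most $k$, we may take $\Lambda=2k$. Put
$$\Omega=\omega d^2/k .$$
Under detailed balance, (5) and (6) give $\eta\le(1+64\Omega^2/\pi^4)^{-1}$, so a fixed efficiency requires bounded $\Omega$. Without detailed balance, (4) allows $\Omega$ of order $d^{3/2}$, and no more.

The price of working between these limits is measured by the entropy production rate
$$\sigma=\frac12\sum_{x,y}(J_{xy}-J_{yx})\log\frac{J_{xy}}{J_{yx}},$$
which is infinite if some edge has no reverse. Suppose there is just one sensitive edge $s\to s'$, with flux $J_s$. Then $\sigma/J_s$ is the entropy produced per use of that edge, for instance per binding event. In this case
$$\eta=\max_v\frac{J_s|u_{ss'}|^2}{\mathcal D(g)}. \tag{8}$$

**Theorem 3.** *For each $\eta_0\in(0,1)$ there are constants $\kappa_1,\kappa_2>0$ with the following property. Let $\Omega\ge\kappa_2$, and consider receptors with one sensitive edge, depth at least $d$, exit rates at most $k$, and $\eta(\omega)\ge\eta_0$.*

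*(a) Every such receptor has $\sigma/J_s\ge\kappa_1\Omega^{1/3}$.*

*(b) If $\Omega\le\kappa_1d^{3/2}$, there is such a receptor, with a single observed state, for which $\sigma/J_s\le\kappa_2\Omega^{1/3}$.*

In both proofs we rescale time so that $k=1$.

### D. Proof of the lower bound

Here $\lesssim$ hides constants depending only on $\eta_0$. We may assume that $\Omega\ge1$ and $\sigma<\infty$, so every edge has a reverse. Theorem 1 gives $\omega\lesssim1$.

Choose $v$ attaining (8), and put $E=\mathcal D(g)$ and $U=|h_{s'}-h_s|$. Then
$$\eta_0E\le J_sU^2\le E. \tag{9}$$
Define
$$
R_0=|h_s|+U,\qquad R=(1+2/\eta_0)R_0,\qquad q=R/U,\qquad K=1+R\sqrt{\sigma/E}.
$$
The plan is to show that $K\gtrsim\Omega^{1/3}$ and $\sigma/J_s\gtrsim K^2/q^2$, and then to bound $q$ in terms of $K$.

**Notation.** Set
$$
\chi_x=(1-m(x)/d)_+,\qquad a_x=\chi_x^2,\qquad \rho_x=\min(|h_x|,R),\qquad M=\sum_x\bar Y_xa_x\rho_x^2 .
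$$
Sums over $e$ run over unordered adjacent pairs $\{x,y\}$ with $\chi_x+\chi_y>0$, each given one orientation. Both directions of such a pair are hidden. Write
$$
t_e=J_{xy}+J_{yx},\quad j_e=J_{xy}-J_{yx},\quad \Delta f=f_y-f_x,\quad [f]=\tfrac12(f_x+f_y).
$$
We have $|\Delta\chi|\le1/d$ and $|\Delta a|\le(\chi_x+\chi_y)/d$. Also
$$
\sum_et_e|\Delta h|^2\le E,\qquad \sum_{e\ni x}t_e\le2\bar Y_x,\qquad \sum_e\frac{j_e^2}{t_e}\le\sigma. \tag{10}
$$
The last inequality follows from $(A-B)\log(A/B)\ge2(A-B)^2/(A+B)$.

If $f$ vanishes wherever $\chi$ does, and $\gamma_{yx}=-\gamma_{xy}$, then
$$
\sum_{x\to y}J_{xy}f_x\gamma_{xy}=\sum_e\bigl(j_e[f]-\tfrac12t_e\Delta f\bigr)\gamma_{xy}. \tag{11}
$$

Finally, let $\Gamma_e=(\chi_x+\chi_y)(\rho_x+\rho_y)$ and $N=\sum_et_e\Gamma_e^2$. Since $\Gamma_e=2(\chi_x\rho_x+\chi_y\rho_y)-\Delta\chi\,\Delta\rho$, (10) gives
$$N\le32M+2E/d^2. \tag{12}$$

**Step 1: a bound on $M$ and $N$.** Take $\gamma_{xy}=\operatorname{Im}(h_x^*h_y)$ and $f=aw$, where $w_x=\min(1,R^2/|h_x|^2)$. By (3), the left side of (11) is $\omega M$.

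We have $|\gamma_{xy}|\le\min(|h_x|,|h_y|)\,|\Delta h|$. The function $r\mapsto\min(1,R^2/r^2)$ is nonincreasing, and its derivative is at most $2/r$ in absolute value. Hence
$$
[w]\,|\gamma_{xy}|\le\min(\rho_x,\rho_y)|\Delta h|,\qquad |\Delta w|\,|\gamma_{xy}|\le2|\Delta h|^2 .
$$
Use $[aw]\le[w]$ and $\Delta(aw)=[a]\Delta w+[w]\Delta a$ in (11). Cauchy–Schwarz and (10) give
$$\omega M\le R\sqrt{\sigma E}+E+\sqrt{NE}/d=EK+\sqrt{\omega N\cdot E/\Omega}.$$
By (12) and $\omega\lesssim1$, it follows that $\omega N\lesssim EK+\sqrt{\omega N\cdot E}$. Solving this inequality and substituting back,
$$\omega N\lesssim EK,\qquad \omega M\lesssim EK. \tag{13}$$

**Step 2: an inequality for test functions.** Identify $\mathbb C$ with $\mathbb R^2$. For $\Psi:\mathbb C\to\mathbb R$, put
$$
B_\Psi(z,z')=\Psi(z')-\Psi(z)-\nabla\Psi(z)\cdot(z'-z),
\qquad
\partial_\phi\Psi(z)=\nabla\Psi(z)\cdot(iz).
$$
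Where $\Psi$ is not differentiable, any fixed vector may serve as $\nabla\Psi$. Write $\Psi_x=\Psi(h_x)$. By (3),
$$
\mathcal S(\Psi):=\sum_{x\to y}J_{xy}a_x(\Psi_y-\Psi_x)
=\sum_{x\to y}J_{xy}a_xB_\Psi(h_x,h_y)+\omega\sum_x\bar Y_xa_x\,\partial_\phi\Psi(h_x). \tag{14}
$$

Stationarity gives $\sum_ej_e\Delta(a\Psi)=0$. Together with (11), this yields
$$\mathcal S(\Psi)=-\sum_e\Delta a\,\bigl(j_e[\Psi]+\tfrac12t_e\Delta\Psi\bigr).$$
Suppose that
$$|\Psi_x|\le A_0\rho_x/R,\qquad |\Delta\Psi|\le A_1(\rho_x+\rho_y)|\Delta h|/R .$$
Then Cauchy–Schwarz, (10) and (13) give
$$
|\mathcal S(\Psi)|\le\frac{\sqrt N}{dR}\bigl(A_0\sqrt\sigma+A_1\sqrt E\bigr)
\lesssim E\sqrt{\frac K\Omega}\,\Bigl(\frac{A_0K}{R^2}+\frac{A_1}R\Bigr). \tag{15}
$$

**Step 3: a radial test function.** Let $\Psi(z)=f(|z|)$, where $f(0)=0$ and

- $f'(r)=r$ on $[0,R_0]$;
- $f'$ decreases with slope $-\eta_0/2$ on $[R_0,R]$, reaching zero at $R$;
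- $f'=0$ beyond $R$.

Then $\partial_\phi\Psi=0$. The gradient of $\Psi$ is Lipschitz, and its Hessian is at least $-\eta_0/2$ almost everywhere. So $B_\Psi(z,z')\ge-\eta_0|z-z'|^2/4$.

On the sensitive edge, $a_s=1$ and $B_\Psi=U^2/2$. By (9) and (14), $\mathcal S(\Psi)\ge\eta_0E/4$. We may take $A_0=R^2$ and $A_1=R$ in (15), which gives
$$K\gtrsim\Omega^{1/3}. \tag{16}$$
For large $\Omega$ we thus have $K\ge2$, and hence $K\le2R\sqrt{\sigma/E}$. By (9),
$$\sigma/J_s\ge K^2/(4q^2). \tag{17}$$

**Step 4: an angular test function.** Let $r=L_0U$, where $L_0\ge1$ will depend only on $\eta_0$. If $|h_s|<10r$, then $q\lesssim1$, and (16) and (17) finish the proof.

Otherwise, multiply $v$ by a complex number of modulus one so that $h_s$ is real and $h_s\ge10r$. Then $h_s\le R\lesssim h_s$. We use $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ has a convex kink at $h_s$ and $\Psi_2$ offsets the negative part of its angular derivative.

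Define
$$\Psi_1(z)=-\tfrac12\bigl(r-|z-h_s|\bigr)_+^2,\qquad \nabla\Psi_1(h_s)=0 .$$
The function $\Psi_1(z)+\frac12|z-h_s|^2$ is convex and has 0 as a subgradient at $h_s$. Hence $B_{\Psi_1}(z,z')\ge-\frac12|z-z'|^2$. On the sensitive edge,
$$B_{\Psi_1}=rU-U^2/2\ge L_0U^2/2 .$$
Put $\varepsilon=2r/h_s\le1/5$. The disc supporting $\Psi_1$ lies in the region $0.9\le|z|/h_s\le1.1$, $|\arg z|\le\varepsilon$. On that disc, $|\partial_\phi\Psi_1|\le2rh_s$.

Fix smooth functions $\nu_1,\nu_2$ with values in $[0,1]$. Let $\nu_1$ equal 1 on $[0.9,1.1]$ and have support in $[1/2,2]$. Let $\nu_2$ equal 1 on $[-1,1]$ and have support in $[-2,2]$. Define a smooth $2\pi$-periodic function $S$ by $S(0)=0$ and
$$S'(\phi)=\frac4\varepsilon\,\nu_2(\phi/\varepsilon)-c_0\quad(|\phi|\le\pi),\qquad c_0=\frac2\pi\int\nu_2 .$$
Set
$$\Psi_2(z)=r^2\,\nu_1(|z|/h_s)\,S(\arg z).$$
We have $S=O(1)$, $S'=O(1/\varepsilon)$ and $S''=O(1/\varepsilon^2)$. So $\Psi_2$, its gradient and its Hessian are $O(r^2)$, $O(r)$ and $O(1)$ respectively, with absolute constants. Also $\partial_\phi\Psi_2\ge-c_0r^2$ everywhere, and $\partial_\phi\Psi_2=2rh_s-c_0r^2$ on the disc.

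It follows that $\Psi$ vanishes for $|z|\le h_s/2$, and that $\partial_\phi\Psi\ge-c_0r^2$ everywhere. For an absolute constant $c_1$, (9) and (14) now give
$$\mathcal S(\Psi)\ge(L_0\eta_0/2-c_1)E-4c_0r^2\,\omega M/h_s^2 .$$
Choose $L_0=2(c_1+1)/\eta_0$, so that the first term is $E$. By (13), the subtracted term is $\lesssim EK/q^2$.

Since $\Psi_x=0$ unless $\rho_x\ge h_s/2\gtrsim R$, we may take $A_0\lesssim U^2$ and $A_1\lesssim U$ in (15). Thus
$$1\lesssim\frac K{q^2}+\frac{K^{3/2}}{q^2\sqrt\Omega}+\frac{\sqrt K}{q\sqrt\Omega}.$$
At least one of these three terms is $\gtrsim1$. In the three cases, $K^2/q^2$ is at least a constant times $K$, $\sqrt{K\Omega}$ and $K\Omega$ respectively. Each of these is $\gtrsim\Omega^{1/3}$ by (16). Now (17) proves part (a). $\blacksquare$

### E. A receptor that attains the bound

Let $\delta\le1/2$ be the reciprocal of an integer, to be chosen in terms of $\eta_0$. Constants in $O(\cdot)$ are absolute. Suppose $\delta^{-3}\le\Omega\le(\delta^2d/8)^{3/2}$, and put
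$$
\ell=\lceil\Omega^{1/3}\rceil,\qquad n=\frac\ell{\delta^2},\qquad \theta=\frac{\ell^2}{\delta^2d}\le\frac12,\qquad j_0=\frac1{\delta\ell}.
$$

**The graph.** A small ring has states $0,1,\dots,n-1$, and its edge $0\to1$ is sensitive. A large ring has $2d$ states and shares only state 1 with the small ring. The observed state $o$ lies opposite state 1 on the large ring. The depth is $d$.

We prescribe the fluxes, together with phase increments $\varphi_{xy}=-\varphi_{yx}$.

| Edge | Forward flux | Backward flux | Forward increment |
|---|---|---|---|
| $r\to r+1$ in the small ring, $0\le r<n$ | $1$ | $\delta$ | $\psi+\delta^r/\sqrt\ell$ |
| any edge of the large ring | $j_0(1+\theta)/(2\theta)$ | $j_0(1-\theta)/(2\theta)$ | $\pi\ell/d$ |

Choose $\psi$ so that the increments around the small ring sum to $2\pi$. Then $4\le n\psi\le2\pi$, and the increments along any closed walk sum to a multiple of $2\pi$. Define
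$$
\bar Y_x=\frac1\omega\sum_yJ_{xy}\varphi_{xy},\qquad \alpha_{xy}=J_{xy}/\bar Y_x. \tag{18}
$$
The fluxes balance at every state, so $\bar Y$ is stationary. We leave it unnormalized, which affects neither $\eta$ nor $\sigma/J_s$.

**Exit rates.** At each of its states, the small ring contributes at least $(1-\delta)\psi\ge2/n$ to $\omega\bar Y_x$, and at most 2 to the outgoing flux. Also $n\omega\le\delta^2\theta^2\le1$.

The large ring contributes $j_0\pi\ell/d$ to $\omega\bar Y_x$, and $j_0/\theta$ to the outgoing flux. Also $\theta\pi\ell/d\ge\ell^3/d^2\ge\omega$.

Each ring therefore contributes at least as much to $\bar Y_x$ as to the outgoing flux. So $\bar Y_x>0$, and every exit rate is at most 1.

**Entropy production.** We have $J_s=1$, and $\log\frac{1+\theta}{1-\theta}\le3\theta$. Hence
$$
\sigma/J_s\le n\log(1/\delta)+6dj_0\theta=\bigl(\delta^{-2}\log(1/\delta)+6\delta^{-3}\bigr)\ell. \tag{19}
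$$

**Efficiency.** Put $V=\sum_{x\to y}J_{xy}\varphi_{xy}^2$. Minkowski's inequality gives
$$
V\le(1+\delta)\Bigl(\frac{2\pi}{\sqrt n}+\frac1{\sqrt{\ell(1-\delta^2)}}\Bigr)^2+\frac{2\pi^2\delta}\ell=\frac{1+O(\delta)}\ell .
$$

Run one receptor with no input. Let $\Phi_t$ be its accumulated phase, and let $T$ be the hitting time of $o$. By (18), $\Xi_t=\Phi_t-\omega t$ is a martingale. Thus $\mathbb E_x\Xi_T=0$, and $\mathbb E_x\Xi_T^2$ is the expected sum of $\varphi^2$ over the jumps up to time $T$.

Take $c$ to be the indicator of $o$. Away from $o$ we have $Qg=i\omega g$, so optional stopping gives $g_x=g_o\,\mathbb E_xe^{-i\omega T}$. Only the state $o$ contributes to the identity $\mathcal D(g)=-2\operatorname{Re}\sum_x\bar Y_xg_x^*(Qg)_x$. Therefore
$$\mathcal D(g)=2|g_o|^2\sum_yJ_{oy}\bigl(1-\mathbb E_y\cos\omega T\bigr).$$
Starting from a neighbor $y$ of $o$, we have $\omega T\equiv-(\varphi_{oy}+\Xi_T)$ modulo $2\pi$. Since $2(1-\cos\phi)\le\phi^2$,
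$$
\mathcal D(g)\le|g_o|^2\sum_yJ_{oy}\bigl(\varphi_{oy}^2+\mathbb E_y\Xi_T^2\bigr)=|g_o|^2V. \tag{20}
$$
The last equality is the renewal-reward formula for excursions from $o$.

Next, split a long trajectory at its alternating visits to states 1 and $o$. Each net turn of the large ring contains a passage from 1 to $o$, so these disjoint passages occur at rate at least $j_0$. The law of large numbers gives $j_0\,\mathbb E_1\Xi_T^2\le V$. Since $\Phi_T$ is deterministic modulo $2\pi$,
$$
|g_1|=|g_o|\,\bigl|\mathbb E_1e^{i\Xi_T}\bigr|\ge\Bigl(1-\frac V{2j_0}\Bigr)|g_o|\ge(1-O(\delta))|g_o|. \tag{21}
$$

Finally, substitute $g_0=g_1-u_{01}$ into the equation $Qg=i\omega g$ at state 0. This gives
$$(1+i\omega\bar Y_0)\,u_{01}=i\omega\bar Y_0\,g_1-\delta\,u_{0,n-1}.$$
Here
$$\omega\bar Y_0=(1-\delta)\psi+\frac{1-\delta^n}{\sqrt\ell}=\frac{1+O(\delta)}{\sqrt\ell}.$$
Since $\ell\ge1/\delta$, we have $|1+i\omega\bar Y_0|=1+O(\delta)$. Also $\delta|u_{0,n-1}|\le\sqrt{\delta\,\mathcal D(g)}$, because that edge has flux $\delta$. By (20) and (21),
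$$|u_{01}|\ge\bigl(1-O(\sqrt\delta)\bigr)\,|g_o|/\sqrt\ell .$$
Now (8) and (20) give $\eta\ge1-O(\sqrt\delta)$. Choose $\delta$ so that this is at least $\eta_0$. Since $\ell\le2\Omega^{1/3}$, (19) proves part (b). $\blacksquare$

## IV. Discussion

The loss of high-frequency information seen in [1] persists in every receptor of positive depth with bounded rates. Adding states cannot overcome (4), and under detailed balance chains of $d+2$ states already approach the optimum at any one frequency. Driving the receptor moves the cutoff from order $k/d^2$ to order $k/\sqrt d$.

The two-ring receptor shows where the exponent $1/3$ comes from. One turn of the large ring produces entropy of order $\Omega^{2/3}$. The small ring is tuned to the signal and accumulates the phase shifts of about $\Omega^{1/3}$ sensitive events for each such turn. Keeping the small ring coherent costs a further $\Omega^{1/3}$ per event. Theorem 3(a) shows that no design with one sensitive edge improves this balance by more than a constant factor.

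Because the kinetics are first order, the gain and noise in (2) are also the exact linear response and power spectrum of the underlying jump process. The theorems therefore sharpen the inequality of [7] for state observables of finite Markov chains. They do not bound the information available to a nonlinear decoder of individual receptor records.

Theorem 3 concerns one frequency and one sensitive edge, and its constants are not optimized. Since the construction relies on resonance, maintaining a fixed efficiency over a whole band may cost more. That cost, and the cost with many sensitive edges, remain open.
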